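\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\arccosh}{arccosh}
\title{Causal Cell-Cell Communication Without Linearity:\\ Identification under Latent Gaussian Markov Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tissue environment that acts on both ligand exposure and pathway activity can make cells appear to communicate. Ni (2026) showed that the exposure effect is nevertheless identifiable in a linear, homoskedastic model with one latent Gaussian field of known covariance. We allow arbitrary measurable structural equations, common to all cells, and an unknown finite number of independent Gaussian Markov fields. Each field has Ni's nearest-neighbor precision matrix, with its own unknown bandwidth and ridge. On almost every infinite Poisson tissue, the distribution of the measurements determines their conditional law given the fields, up to orthogonal transformations among fields with equal covariance. No completeness, injectivity, or smoothness is assumed, and the measurements may be binary. Under overlap, causal effects are identified and have a strongly consistent estimator based on one realization. With a single field, three cells suffice for identification if their locations are random. On a fixed finite tissue, nonparametric identification fails even when the covariance is known.

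\smallskip
\noindent\textbf{Keywords.} Markov random fields; Nonparametric identification; Spatial confounding; Spatial transcriptomics; Structural equation models.
\end{abstract}

\section{Introduction}

Spatial transcriptomics provides, for each receiver cell, a ligand exposure, a receptor level, and a pathway score. Unmeasured local conditions can drive all three. The CASPER model of \citet{ni} represents these conditions by a Gaussian Markov random field (GMRF). Proposition~1 of that paper identifies the exposure effect when there is one field, its covariance is known and is not a multiple of the identity, and the structural equation model (SEM) is linear with homoskedastic errors. In a real tissue, responses may saturate, expression is often zero, and several environmental processes may act at unknown ranges. We ask whether the effect is still identifiable.

The closest results on spatial confounding also concern linear Gaussian models \citep{schnell,guan}, and \citet{tang} give identification conditions for many such models with unknown covariance parameters. Nonlinear effects have been identified by assuming that the confounder is a function of location \citep{gilbert}, that a sufficient substitute can be reconstructed from nearby exposures \citep{khot}, or that confounding disappears as the resolution increases \citep{huang}. Proxy methods allow general equations but impose completeness conditions \citep{hu,miao}, which a binary proxy cannot meet for a continuous confounder. Related results for latent processes assume additive noise \citep{gassiat} or an injective map from the fields to the measurements \citep{halva}.

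We retain the form of CASPER's precision matrix and remove linearity, additivity, homoskedasticity, the restriction to one field, and knowledge of the covariance parameters (Theorem~\ref{thm:main}). There is no exceptional set of equations or parameters, and the fields may outnumber the measurements. The cost is that the tissue must be infinite with suitable geometry or, for one field, have random locations. Proposition~\ref{pro:finite} shows that some such requirement is unavoidable. Since an experiment yields one realization, we also show that one realization determines the effect (Theorem~\ref{thm:est}).

The main idea is to read the structural equations from the weak dependence among distant cells. The argument uses three known tools: the Gaussian differentiation identity of \citet{plackett}, the directional decay of lattice Green functions \citep{ney}, and the fact that contractions determine real tensors up to an orthogonal transformation \citep{weyl,schrijver,young}. Our one-field arguments develop Ni's observation that unequal latent variances are informative, which goes back to \citet{rigobon}.

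\section{Method}\label{sec:method}

A \emph{tissue} is a locally finite set of distinct receiver locations $s_i\in\R^2$. At cell $i$ we observe $W_i=(X_i,Z_i,Y_i)$, consisting of exposure, receptor expression, and pathway activity.

\paragraph{The nonparametric SEM.}
With $U_i\in\R^r$ denoting the unmeasured conditions at cell $i$, let
\begin{equation}\label{eq:sem}
X_i=F_X(U_i,\epsilon_{X_i}),\qquad Z_i=F_Z(U_i,\epsilon_{Z_i}),\qquad Y_i=F_Y(X_i,Z_i,U_i,\epsilon_{Y_i}).
\end{equation}
The three functions are measurable and otherwise arbitrary. The error triples are independent and identically distributed across cells and independent of the fields, and $\epsilon_{Y_i}$ is independent of $(\epsilon_{X_i},\epsilon_{Z_i})$. Thus the exposure effect and the noise levels may change with $U_i$. Write $K(u,\cdot)$ for the law of $W_i$ given $U_i=u$.

\paragraph{Modeling spatial confounding.}
Two cells are adjacent if either is among the eight nearest neighbors of the other. Ties are broken by a fixed rule, and all pairs are adjacent if there are at most nine cells. A field of \emph{type} $(\lambda,\kappa)\in(0,\infty)^2$ is centered Gaussian with covariance
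\[
\mathbf C=(\mathbf D-\mathbf A+\kappa\mathbf I)^{-1},\qquad
\mathbf A_{ij}=e^{-\lambda|s_i-s_j|^2}\,1\{i,j\text{ adjacent}\},
\]
where $\mathbf D$ is the diagonal matrix of row sums of $\mathbf A$. On an infinite tissue the inverse is taken on $\ell^2$. We write $q_i=\mathbf C_{ii}$. This is CASPER's GMRF, except that its bandwidth $(2\lambda)^{-1/2}$ and ridge $\kappa$ are now free parameters.

The $r$ coordinates of $U$ are independent fields. A \emph{model} consists of $r$, the $r$ types, and Equation~\eqref{eq:sem}. Adding a field that enters no equation does not change the distribution of the measurements, and neither does rotating fields of the same type. We call two models \emph{equivalent} if, after adding unused fields and reordering, they have the same types and
\[
\widetilde K(Ou,\cdot)=K(u,\cdot)\quad\text{for almost every }u,
\]
where $O$ is an orthogonal matrix that mixes only fields of equal type. For one field, $O=\pm1$.

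\paragraph{Causal effects.}
Let $Y_i(x,z)=F_Y(x,z,U_i,\epsilon_{Y_i})$. For a distribution $G$ of interventions $\omega=(x,z)$ and a Borel set $B\subset\R$, define
\[
\psi_i(G,B)=\int\Pr\{Y_i(\omega)\in B\}\,G(d\omega).
\]
We say that \emph{overlap} holds if, for some probability measure $\nu\gg G$ and almost every $u$, the law of $(X_i,Z_i)$ given $U_i=u$ has a $\nu$-density $p(u,\cdot)$ that is positive $G$-almost everywhere. For discrete measurements, $G$ may be a point mass. Let $p_B(u,\cdot)$ be the $\nu$-density of $K(u,\cdot\times B)$ and let $\gamma_i$ be the law of $U_i$. Overlap and the independence of $\epsilon_{Y_i}$ give
\begin{equation}\label{eq:g}
\psi_i(G,B)=\iint\frac{p_B(u,\omega)}{p(u,\omega)}\,G(d\omega)\,\gamma_i(du).
\end{equation}
Since $O$ preserves $\gamma_i$, equivalent models have the same value of \eqref{eq:g}.

\paragraph{Tissue geometry.}
A \emph{spacing} is a pair $t=(t_1,t_2)$ of positive numbers with $2/3<t_1/t_2<3/2$. A tissue \emph{contains the grid $t$} if, for every integer $L\ge1$ and all small $\varepsilon>0$, some translate of the tissue has the following property. In the rectangle $\prod_{j=1}^2[-(L+\frac12)t_j,(L+\frac12)t_j]$, there is exactly one cell within $\varepsilon$ of each point of $t_1\mathbb Z\times t_2\mathbb Z$, and there are no other cells. We call such a region a \emph{patch}.

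In a homogeneous Poisson process, disjoint translates of this rectangle are patches independently and with the same positive probability. Almost every Poisson tissue therefore contains all grids with rational spacing. For the same reason, an infinite square grid with independent uniform jitter of less than half a spacing almost surely contains the unjittered grid.

\paragraph{Identifiability.}
The following theorem is the main result.

\begin{Thm}[Nonparametric Causal Identifiability]\label{thm:main}
Two models that give the same distribution to the observations are equivalent in each of the following settings.
\begin{enumerate}
\item[(a)] The tissue is fixed and contains the grid $t$ for every $t$ in a dense subset of a nonempty open set of spacings, as almost every Poisson tissue does. The numbers and types of the fields are unknown.
\item[(b)] The tissue is fixed and contains one square grid. Each model has an unknown number of fields, all of one unknown type.
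\item[(c)] There are $n\ge3$ cells, with $n$ finite, whose locations are drawn independently from a density that is positive on some nonempty open set. The model holds conditionally on the locations, which are part of the observations. Each model has one field of unknown type.
\item[(d)] The tissue is fixed and infinite, and its graph is connected. Both models have one field of the same known type, and the variances $q_i$ take infinitely many values.
\end{enumerate}
In each setting, $\psi_i(G,B)$ is identified among models that satisfy overlap.
\end{Thm}

In Ni's linear Gaussian model, $K(u,\cdot)$ is normal with mean proportional to $u$. Its covariance gives the two direct effects and the three error variances, and its mean then gives the loadings up to a common sign. The theorem therefore recovers all of CASPER's parameters in these settings, and it also excludes nonlinear explanations of the same data.

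The mechanism behind parts (a) and (b) can be seen by placing $m$ cells far apart. Their joint moments are power series in the small covariances between their latent values. Each coefficient is a contraction of Hermite coefficients of $K$. In the plane, the cells can be positioned so that every monomial decays at a different exponential rate, even when the types of both competing models are included. All coefficients must then agree, and they determine $K$ up to $O$. Appendix~\ref{app:main} gives the proof.

Ni's proposition applies to one fixed finite tissue, which Theorem~\ref{thm:main} does not cover. No nonparametric theorem can cover it, as Appendix~\ref{app:finite} shows.

\begin{Pro}[Fixed Finite Tissues]\label{pro:finite}
For every finite $n$ and every positive definite $n\times n$ matrix $\mathbf C$, there are two models of the form \eqref{eq:sem}, with one field of covariance $\mathbf C$, binary measurements, and overlap at all four values of $(x,z)$, that have the same distribution of measurements and different values of $\E\{Y_1(1,z)-Y_1(0,z)\}$.
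\end{Pro}

\section{Estimation from One Tissue}

Identification is a statement about distributions. In the first two settings, the tissue itself supplies enough repetition to learn the effect.

\begin{Thm}[Consistency]\label{thm:est}
Fix a tissue as in Theorem~\ref{thm:main}(a) or (b), a cell $i$, and a pair $(G,B)$. There are estimators $\widehat\psi_N$, each computed from the locations and the measurements of finitely many cells, such that $\widehat\psi_N\to\psi_i(G,B)$ almost surely under every model of that setting that satisfies overlap.
\end{Thm}

The estimator bins the measurements, fits a model by matching frequencies across patches, and evaluates a smoothed version of Equation~\eqref{eq:g}. It needs no bound on the number of fields and no knowledge of their types or of $\nu$. Appendix~\ref{app:est} gives the construction.

\section{Discussion}

In the settings of Theorem~\ref{thm:main}, the structure of the latent fields identifies the causal effect without help from a functional form. Our model class includes the two-field, quadratic, and Laplace-error mechanisms that \citet{ni} explored by simulation. It does not include the simulated errors whose variance depends on $q_i$, because there $K$ changes from cell to cell.

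The remaining assumptions matter. The direction of causation is given, the errors are independent across cells, and the confounding comes from Gaussian fields in the stated covariance family. The impossibility theorem of \citet{huang} for lattices leaves the residual spectrum unrestricted. In the unidentified coregionalization model of \citet{tang}, exposure is a function of the fields, so overlap fails.

The estimator relies on patches that are very rare in a Poisson tissue. It establishes that consistent estimation is possible, and we claim no rate or practical performance. We also do not know whether several fields of unknown types are identifiable on every infinite connected tissue.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Tildes refer to the second model. For a bounded Borel test function $f$, write $\varphi_f(u)=\int f(w)K(u,dw)$. For distinct cells, conditional independence gives $\E\prod_af_a(W_{i_a})=\E\prod_a\varphi_{f_a}(U_{i_a})$. We use repeatedly that the integral of a bounded Borel function against $\mathcal N(0,\Sigma)$ is real analytic in the positive definite matrix $\Sigma$. Indeed, up to normalization it is a Laplace transform evaluated at $\Sigma^{-1}$.

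\subsection{The Field Covariance}\label{app:cov}

At most eight cells in a half-open $60^\circ$ sector at $s_i$ can select $i$ as a neighbor, since the farthest of nine would be strictly closer to the other eight than to $s_i$. All degrees are therefore at most $b=56$. The matrix $\mathbf P=\mathbf I-(\mathbf D-\mathbf A)/b$ is symmetric and stochastic, and
\begin{equation}\label{eq:walk}
\mathbf C=\frac1{b+\kappa}\sum_{l\ge0}\Big(\frac b{b+\kappa}\Big)^l\mathbf P^l.
\end{equation}
Hence $\mathbf C$ has spectrum in $[1/(2b+\kappa),1/\kappa]$, its rows sum to $1/\kappa$, and its entries are positive within each component. The series converges uniformly over tissues and over compact sets of types.

Consider a patch with $L$ large and $\varepsilon$ small, and put $\bar t=\max(t_1,t_2)$. Each cell away from its boundary selects the eight surrounding cells, because $t_1^2+t_2^2<4\min(t_1,t_2)^2$. A cell $i$ in the central half is not selected by any cell $j$ farther away than $10\bar t$. Indeed, the open disc centered at $s_j$ with $s_i$ on its boundary contains a disc of radius $5\bar t$ inside the patch, and hence more than nine cells. The graph on the central half is thus the grid graph.

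By \eqref{eq:walk}, as $L\to\infty$ and $\varepsilon\to0$, the covariance of any fixed finite set of central cells converges to its value on the exact infinite grid. The corresponding laws converge in total variation. So two models that agree on a tissue containing the grid $t$ also agree on that exact grid. Grid laws are continuous in $t$, and in setting (a) the models therefore agree on all grids in an open set of spacings.

\subsection{Decay Rates on a Grid}

Index the grid by $\mathbb Z^2$ and let $C(x)$ be the covariance at lag $x$. With $w_j=e^{-\lambda t_j^2}$, define
\begin{align*}
\Lambda(\xi)&=2w_1(\cosh\xi_1-1)+2w_2(\cosh\xi_2-1)+4w_1w_2(\cosh\xi_1\cosh\xi_2-1),\\
\|x\|&=\max\{\xi\cdot x:\Lambda(\xi)\le\kappa\}.
\end{align*}
The function $\Lambda$ is even, has a positive definite Hessian, and has nonzero gradient on the compact curve $\{\Lambda=\kappa\}$. Thus $\|\cdot\|$ is a norm, and the implicit function theorem shows that it is real analytic away from zero. The next lemma is a weak form of classical asymptotics \citep{ney}.

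\begin{Lem}\label{lem:decay}
As $|x|\to\infty$, $\log C(x)=-\|x\|+o(|x|)$.
\end{Lem}
\begin{proof}
By \eqref{eq:walk}, $C(x)/C(0)$ is the probability that a killed random walk started at zero visits $x$. The strong Markov property makes $-\log\{C(x)/C(0)\}$ subadditive. By Fekete's lemma and the Lipschitz bound implied by subadditivity, it equals $h(x)+o(|x|)$ for a sublinear function $h$. This $h$ is the support function of the compact convex set $\mathcal B=\{\xi:\xi\cdot x\le h(x)\text{ for all }x\}$.

Since $\sum_x(\mathbf P^l)_{0x}e^{\xi\cdot x}=\{1+\Lambda(\xi)/b\}^l$, the sum $\sum_xC(x)e^{\xi\cdot x}$ is finite exactly when $\Lambda(\xi)<\kappa$. It is also finite in the interior of $\mathcal B$ and infinite outside $\mathcal B$. Hence $\mathcal B=\{\Lambda\le\kappa\}$.
\end{proof}

\begin{Lem}\label{lem:norms}
Let $\|\cdot\|_1,\dots,\|\cdot\|_s$ be the norms of $s$ distinct types. As functions, they are linearly independent over $\mathbb Q$ for almost every spacing. If $s\le2$, they are independent for every spacing with $t_1=t_2$.
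\end{Lem}
\begin{proof}
Put $\tau_j=t_j^2$. The maximum defining $\|(1,0)\|_c$ occurs at $\xi_2=0$, so
\[
\|(1,0)\|_c=\arccosh\Big(1+\frac{\kappa_ce^{\lambda_c\tau_1}}{2+4e^{-\lambda_c\tau_2}}\Big).
\]
These functions are analytic on $\R^2$. It suffices to show that no nontrivial integer combination, with coefficients $n_c$, vanishes identically. If one did, letting $\tau_2\to\infty$ and then differentiating would give
\[
\sum_cn_c\lambda_c\,(1+4e^{-\lambda_c\tau}/\kappa_c)^{-1/2}=0,\qquad\tau\in\R.
\]
Among the types with $n_c\ne0$, choose $(\lambda_*,\kappa_*)$ with largest $\lambda$. The identity extends to the strip $|\operatorname{Im}\tau|<\pi/\lambda_*$. As $\tau\to\{\log(4/\kappa_*)+\mathrm i\pi\}/\lambda_*$, the chosen term is unbounded and all others are bounded. This is a contradiction.

Now let $t_1=t_2$. With $\eta=e^{\lambda t_1^2}/2$ and $R=(1+\eta)^2+\kappa\eta^2$, the curve $\Lambda=\kappa$ is $(\cosh\xi_1+\eta)(\cosh\xi_2+\eta)=R$. Suppose the norm of a second type is $\alpha$ times that of the first. By symmetry we may take $0<\alpha\le1$. The second curve is then the first scaled by $\alpha$, so for small $x>0$,
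\[
\frac{\widetilde R}{\cosh\alpha x+\widetilde\eta}-\widetilde\eta=\chi\{y(x)\},\qquad y(x)=\frac R{\cosh x+\eta}-\eta,\qquad\chi(y)=\cosh(\alpha\arccosh y).
\]
The function $\chi$ continues analytically to $y>-1$, with $\chi(y)=\cos(\alpha\arccos y)$ on $(-1,1]$. The identity thus persists as long as $y(x)>-1$. Its left side is smooth on $\R$ and approaches $-\widetilde\eta$ at the exact rate $e^{-\alpha x}$.

Suppose $\alpha<1$. If $\eta>1$, then $y$ reaches $-1$ at a finite point, where the derivative of the right side is unbounded. If $\eta<1$, the right side converges at the rate $e^{-x}$. If $\eta=1$, it converges to $\cos\alpha\pi$ at the exact rate $e^{-x/2}$, which forces $\alpha=1/2$ and $\widetilde\eta=0$. Each case is impossible. Hence $\alpha=1$, so $(\widetilde\eta,\widetilde R)=(\eta,R)$ and the types coincide.
\end{proof}

\begin{Lem}\label{lem:points}
If the norms are linearly independent over $\mathbb Q$, then for every $m\ge2$ there are distinct $x_1,\dots,x_m\in\R^2$ such that the numbers $\|x_a-x_{a'}\|_c$, for $a<a'$ and $1\le c\le s$, are linearly independent over $\mathbb Q$.
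\end{Lem}
\begin{proof}
An integer combination $\sum n_{aa'c}\|x_a-x_{a'}\|_c$ is analytic on the connected set of distinct $m$-tuples. It vanishes either on a null set or everywhere. In the second case, fix $a<a'$, set $x_a=x_{a'}+\delta v$, and keep the other points fixed and distinct. The pair $(a,a')$ contributes $|\delta|\sum_cn_{aa'c}\|v\|_c$, and all other terms are differentiable at $\delta=0$. Thus $\sum_cn_{aa'c}\|v\|_c=0$ for every $v$, so all coefficients vanish. Almost every tuple therefore has the required property.
\end{proof}

\subsection{Parts (a) and (b)}\label{app:ab}

Add unused fields so that both models have $r_c$ fields of each of the distinct types $c=1,\dots,s$. In setting (b), $s\le2$. By Appendix~\ref{app:cov} and Lemma~\ref{lem:norms}, the models agree on an exact grid whose norms are independent over $\mathbb Q$. On that grid every $U_i$ has the same density $\gamma$, which is invariant under the group $\mathcal O=\prod_c\mathrm O(r_c)$. Define the symmetric tensors
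\[
T_k(f)=\int\varphi_f(u)\,\nabla^k\gamma(u)\,du,\qquad k\ge0.
\]
A \emph{diagram} is a finite multigraph with a test function at each vertex and a type on each edge. To compute its value, place $T_k(f)$ at each vertex of degree $k$ and label $f$. For each edge of type $c$, equate the two indices at its ends and sum over the $r_c$ coordinates of that type.

\paragraph{Diagrams without loops.}
Fix $f_1,\dots,f_m$. For an array $\rho=(\rho_{aa'c})$ near zero, let $V_1,\dots,V_m$ be jointly Gaussian, each with density $\gamma$, with $\operatorname{Cov}(V_a,V_{a'})=\bigoplus_c\rho_{aa'c}\mathbf I_{r_c}$. The function
\[
\Delta(\rho)=\E\prod_a\varphi_{f_a}(V_a)-\E\prod_a\widetilde\varphi_{f_a}(V_a)
\]
is analytic near zero. The derivative of a Gaussian density in an off-diagonal covariance $\Sigma_{jk}$ equals its mixed derivative in the coordinates $j$ and $k$ \citep{plackett}. At $\rho=0$ the density factorizes. Hence, for a multi-index $\beta$, the derivative $\partial^\beta\Delta(0)$ is the difference between the two models' values for the diagram with $\beta_{aa'c}$ edges of type $c$ joining $a$ and $a'$.

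Choose points as in Lemma~\ref{lem:points} and write $\ell_{aa'c}=\|x_a-x_{a'}\|_c>0$. The cells $\lfloor nx_a\rfloor$ have a covariance array $\rho_n$ with $\Delta(\rho_n)=0$, and Lemma~\ref{lem:decay} gives $\rho_n^\beta=\exp\{-n\,\beta\cdot\ell+o(n)\}$ for each $\beta$. The numbers $\beta\cdot\ell$ are distinct, and only finitely many lie below any bound.

Suppose some Taylor coefficient of $\Delta$ is nonzero, and let $\beta_0$ minimize $\beta\cdot\ell$ among such coefficients. Expand $\Delta$ to an order $d$ with $d\min\ell>\beta_0\cdot\ell$. At $\rho_n$, every other term and the remainder are $o(\rho_n^{\beta_0})$, which contradicts $\Delta(\rho_n)=0$. The models thus agree on all diagrams without loops. They also have the same $T_0(f)=\E f(W_i)$.

\paragraph{Diagrams with loops.}
Fix a finite collection of pairs $(k,f)$ with $k\ge1$. Write $T_k(f)$ as a matrix whose row is the first index and whose column lists the other indices. Let $R_{kfc}$ consist of its rows of type $c$, and set
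\[
M_c=\sum_{(k,f)}R_{kfc}R_{kfc}^\top.
\]
Choose a polynomial $\pi$ that is zero at zero and one at all nonzero eigenvalues of all $M_c$ and $\widetilde M_c$. Then $\pi(M_c)$ is the orthogonal projection onto the range of $M_c$, so $\pi(M_c)R_{kfc}=R_{kfc}$. The same holds in the second model.

In a diagram built from the collection, we may therefore insert $\pi(M_c)$ into each loop of type $c$ without changing the value. Each factor $M_c$ is a sum of contractions between two new vertices, and $\pi$ has no constant term. Expanding gives a linear combination of diagrams without loops, with the same coefficients in both models. So the models agree on all diagrams.

\paragraph{Recovering the kernel.}
The first fundamental theorem for the orthogonal group states that the invariant tensors are spanned by those that pair up all indices using the inner product \citep{weyl}. Apply it to each factor of $\mathcal O$. It follows that every $\mathcal O$-invariant polynomial in a finite collection of the $T_k(f)$ is a linear combination of diagram values. Invariant polynomials of a compact group separate its orbits, since one can average a polynomial that is close to zero on one orbit and close to one on another.

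For each finite collection, the set of $O\in\mathcal O$ that carry every $T_k(f)$ to $\widetilde T_k(f)$ is thus nonempty and closed. By compactness, one $O$ works for all $k$ and $f$. The entries of $\nabla^k\gamma/\gamma$, $k\ge0$, span the polynomials, which are dense in $L^2(\gamma)$. Hence $\widetilde\varphi_f(Ou)=\varphi_f(u)$ almost everywhere. Taking $f$ in a countable measure-determining class proves equivalence. \qed

\subsection{Parts (c) and (d)}

There is now one field. For a fixed test function $f$, let
\[
a_k(q)=\frac{\partial^k}{\partial x^k}\E\,\varphi_f(x+\sqrt q\,V)\Big|_{x=0},\qquad V\sim\mathcal N(0,1).
\]
These rescaled Hermite coefficients are analytic in $q>0$. They satisfy $a_{k+2}=2a_k'$ by the heat equation and $|a_k(q)|\le\|f\|_\infty(k!/q^k)^{1/2}$ by the Cauchy--Schwarz inequality. We have $\E f(W_i)=a_0(q_i)$, and Mehler's formula gives, for $i\ne j$,
\begin{equation}\label{eq:mehler}
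\operatorname{Cov}\{f(W_i),f(W_j)\}=\sum_{k\ge1}\frac{\mathbf C_{ij}^k}{k!}\,a_k(q_i)\,a_k(q_j).
\end{equation}
As $\mathbf C_{ij}\to0$ with the variances bounded below, the terms from order $k$ onward sum to $O(\mathbf C_{ij}^k)$.

Once the types are known to agree, it suffices to prove that
\begin{equation}\label{eq:goal}
\widetilde a_0\equiv a_0\quad\text{and}\quad\widetilde a_1\equiv\pm a_1\qquad\text{for every }f.
\end{equation}
To see this, note that the functions $f$ admitting the plus sign and those admitting the minus sign form two linear subspaces. Their union is the whole space, so one sign works for all $f$. The functions $a_0$ and $a_1$ determine the even and odd Hermite coefficients of $\varphi_f$. Thus $\widetilde K(u,\cdot)=K(\pm u,\cdot)$ almost everywhere.

\paragraph{Part (c): reduction to a triangle.}
The conditional laws agree for almost every configuration. Inside the region of positive density, choose an open set of configurations on which the graph is constant and contains the triangle $\{1,2,3\}$. Hold this graph fixed. Expectations are then analytic functions of the locations on all of $(\R^2)^n$, so they agree everywhere.

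Translate cells $4,\dots,n$ together to infinity. The two laws of $(W_1,W_2,W_3)$ then agree on an isolated triangle with squared side lengths $\tau_{12},\tau_{13},\tau_{23}$. These triples fill a set with nonempty interior. The weights $e^{-\lambda\tau_{ij}}$ give a positive definite precision for every real $\tau_{ij}$, so the agreement extends analytically to $\R^3$. By continuity it extends to $\tau_{ij}=+\infty$, which deletes an edge.

\paragraph{Part (c): the type.}
If both kernels are almost everywhere constant, they are equal and the models are equivalent. Otherwise there are two cases.

Suppose first that, for some $f$, one of $a_0$ and $\widetilde a_0$ is nonconstant. Take $\tau_{23}=\infty$. A Schur complement gives
\[
1/q_1=\kappa+\zeta(\tau_{12})+\zeta(\tau_{13}),\qquad\zeta(\tau)=\kappa/(1+\kappa e^{\lambda\tau}).
\]
The two partial derivatives of $\E f(W_1)$ are nonzero on a dense set. Their ratio there is $\zeta'(\tau_{12})/\zeta'(\tau_{13})$, and likewise for $\widetilde\zeta$. So $\zeta'$ and $\widetilde\zeta'$ are proportional. The limits of $\zeta$ and $\widetilde\zeta$ at $\pm\infty$ then give $\zeta/\kappa=\widetilde\zeta/\widetilde\kappa$, and the types agree.

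Suppose next that $a_0$ and $\widetilde a_0$ are constant for every $f$. Only odd terms remain in \eqref{eq:mehler}, and by symmetry we may choose $f$ with $a_1\not\equiv0$. Fix $\tau_{13}=\tau$ and put $w=e^{-\lambda\tau}$. The isolated pair $\{1,3\}$ has covariances
\[
C^\circ_{11}=\frac{\kappa+w}{\kappa(\kappa+2w)},\qquad C^\circ_{13}=\frac w{\kappa(\kappa+2w)}.
\]
Attach cell 2 to just one cell $j\in\{1,3\}$, with $\tau_{2j}=\sigma\to\infty$, and put $\delta=e^{-\lambda\sigma}$. The second row of $\mathbf C^{-1}\mathbf C=\mathbf I$ gives $\mathbf C_{12}\sim\delta C^\circ_{1j}/\kappa$ and $q_2=1/\kappa-\delta/\kappa^2+O(\delta^2)$.

Let $a_1$ vanish to order $d\ge0$ at $1/\kappa$. Then $a_1(q_2)\sim\alpha\delta^d$, with the same $\alpha\ne0$ for both $j$, and $a_{2l+1}(q_2)=O(\delta^{\max(d-l,0)})$. The terms of \eqref{eq:mehler} with $k\ge3$ sum to $O(\delta^{d+2})$. For all but countably many $\tau$ we have $a_1(C^\circ_{11})\ne0$, and then
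\[
\operatorname{Cov}\{f(W_1),f(W_2)\}\sim\alpha\kappa^{-1}a_1(C^\circ_{11})\,C^\circ_{1j}\,\delta^{d+1}.
\]
This is nonzero, so $\widetilde a_1\not\equiv0$ and the second model has an analogous expansion. As $\sigma\to\infty$, the covariance for $j=3$ divided by that for $j=1$ tends to $1/(1+\kappa e^{\lambda\tau})$. The limit is the same in both models for all but countably many $\tau$, and again the types agree.

\paragraph{Part (c): the kernel.}
Because the rows of $\mathbf C$ sum to $1/\kappa$, the entries $(q_1,q_2,\mathbf C_{12})$ determine the covariance of the triangle and hence its three weights. By invariance of domain, these entries range over an open set. One- and two-cell expectations therefore agree for every positive definite $2\times2$ latent covariance. This gives $\widetilde a_0\equiv a_0$. Differentiating \eqref{eq:mehler} at $\mathbf C_{12}=0$ with $q_1=q_2$ gives $\widetilde a_1^2\equiv a_1^2$, and analyticity yields \eqref{eq:goal}. \qed

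\paragraph{Part (d).}
Choose a sequence of cells whose variances converge strictly monotonically to some $q_*>0$. The analytic functions $a_0$ and $\widetilde a_0$ agree along it, so they agree everywhere. The even terms of \eqref{eq:mehler} then cancel between the models. With $S_\pm=a_1\pm\widetilde a_1$, division by $\mathbf C_{ij}>0$ leaves
\[
\sum_{l\ge0}\frac{4^l\mathbf C_{ij}^{2l}}{(2l+1)!}\Big\{S_+^{(l)}(q_i)S_-^{(l)}(q_j)+S_-^{(l)}(q_i)S_+^{(l)}(q_j)\Big\}=0.
\]
Suppose neither $S_+$ nor $S_-$ vanishes identically. Let $d$ be the smaller of their orders of vanishing at $q_*$. The identity is symmetric in them, so assume $S_+^{(d)}(q_*)\ne0$.

For $q\ne q_*$ near $q_*$ and $l\le d$, the number $S_\pm^{(l)}(q)$ is nonzero and has the sign of $(q-q_*)^lS_\pm(q)$. For $i$ and $j$ late in the sequence, all products with $l\le d$ therefore have one common sign. Fix such an $i$ and let $j$ run along the sequence. Then $\mathbf C_{ij}\to0$ because the row sums are finite. The term $l=d$ is at least a positive constant times $\mathbf C_{ij}^{2d}$ in absolute value, while the later terms sum to $O(\mathbf C_{ij}^{2d+2})$. This contradiction proves \eqref{eq:goal}. \qed

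\section{Proof of Proposition~\ref{pro:finite}}\label{app:finite}

Let $Z_i$ be an independent fair coin. Let $e(u)=\Pr(X_i=1\mid U_i=u)$ equal $1/3$ for $u<0$ and $2/3$ otherwise. Let $Y_i$ have success probability $1/2$ when $X_i=0$ and $\mu(U_i)$ when $X_i=1$, where $\mu$ ranges over the open ball $\|\mu-1/2\|_\infty<1/4$. The effect is $\int\mu\gamma_1\,du-1/2$, where $\gamma_1$ here denotes the density of $U_1$.

The distribution of the measurements is a polynomial map $\mu\mapsto\mathcal L(\mu)\in\R^{8^n}$. Choose $\mu_*$ at which its derivative has the largest rank, say $k$. By the product rule, each coordinate of $D\mathcal L(\mu_*)v$ has the form $\int v\,e\,h\,du$. The integrable function $h$ is continuous, because the law of the other latent values given $U_i=u$ is continuous in $u$ in total variation.

Since $\gamma_1/e$ has a jump, the functional $v\mapsto\int v\gamma_1\,du$ is not a linear combination of these coordinates. Some $v_0$ in the kernel of $D\mathcal L(\mu_*)$ therefore has $\int v_0\gamma_1\,du\ne0$. Choose $v_1,\dots,v_k$ with independent images. On $\mu_*+\operatorname{span}(v_0,\dots,v_k)$, the map $\mathcal L$ has constant rank $k$ near $\mu_*$. Its level set through $\mu_*$ is locally a smooth curve tangent to $v_0$, and the effect varies along this curve. \qed

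\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

\paragraph{A compact class.}
Let $\mathcal A_N$ be nested finite partitions of $\R^2$ that generate the Borel sets. At stage $N$, record only the bin of $(X_j,Z_j)$ and whether $Y_j\in B$. Let $\Theta_N$ consist of $N$ types in $[1/N,N]^2$, all equal in setting (b), together with a kernel from $\R^N$ to this finite alphabet. With the weak-$*$ topology of $L^\infty$ on kernels, $\Theta_N$ is compact and metrizable. After adding unused fields, the binned true model belongs to $\Theta_N$ for all large $N$.

Choose a countable dense subset of the spacings given in (a), or the single spacing in (b). Enumerate as $\mu_1,\mu_2,\dots$ the probabilities that finitely many specified cells on one of these exact grids take specified values. Each $\mu_j$ is continuous on $\Theta_N$. Indeed, the latent density is continuous in $L^1$, and tensor products of bounded weak-$*$ convergent sequences converge weak-$*$. The argument of Appendix~\ref{app:ab} applies unchanged to a finite alphabet, so two elements with the same $\mu_j$ for all $j$ are equivalent.

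\paragraph{Estimating grid probabilities.}
For each spacing, choose disjoint patches with $L\to\infty$ and $\varepsilon\to0$. This is possible because a sufficiently large patch contains a smaller patch outside any given bounded set. Let $\widehat\mu_j$ be the frequency of the $j$th event at the centers of the first $M$ patches that are large enough to contain it. By Appendix~\ref{app:cov}, the event probabilities tend to $\mu_j$. The graph distance between different centers tends to infinity, so \eqref{eq:walk} shows that the joint probability at two distinct late patches tends to $\mu_j^2$. Both limits are uniform on $\Theta_N$. Hence $\widehat\mu_j\to\mu_j$ in mean square as $M\to\infty$, uniformly on $\Theta_N$.

\paragraph{The estimator.}
Let $H_N$ denote convolution in $u$ with $\mathcal N(0,\mathbf I/N)$. On $\Theta_N$ define
\[
\Psi_N=\int\sum_{A\in\mathcal A_N:\,G(A)>0}G(A)\,\frac{H_NK(u,A\times B)}{H_NK(u,A\times\R)+G(A)/N}\,\gamma_i(du).
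\]
This functional is continuous by dominated convergence, and it takes the same value on equivalent models. By compactness, there are $J$ and $\delta>0$ such that any two elements whose $\mu_1,\dots,\mu_J$ differ by at most $3\delta$ have values of $\Psi_N$ within $1/N$.

Take a finite $\delta$-net of $\Theta_N$ in the maximum norm of these $J$ coordinates. Let $\widehat\psi_N$ be the value of $\Psi_N$ at a net point closest to $(\widehat\mu_1,\dots,\widehat\mu_J)$. If every $\widehat\mu_j$ has error at most $\delta$, that point is within $3\delta$ of the truth. We can thus choose $M$ so that $\Pr(|\widehat\psi_N-\Psi_N|>1/N)\le2^{-N}$ throughout $\Theta_N$. The Borel--Cantelli lemma gives $\widehat\psi_N-\Psi_N\to0$ almost surely, with $\Psi_N$ evaluated at the true model.

\paragraph{Removing the smoothing.}
Let $g=dG/d\nu$, and let $E_N$ be conditional expectation under $\nu$ given $\mathcal A_N$. At the true model,
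\[
\Psi_N=\iint\frac{E_NH_Np_B}{E_NH_Np+E_Ng/N}\,dG\,d\gamma_i.
\]
In $L^1(\gamma_i\otimes\nu)$ we have $\|E_NH_Np-p\|\le\|H_Np-p\|+\|E_Np-p\|$. The first term tends to zero by continuity of translation in $L^1$ and the identity $\int p(u,\cdot)\,d\nu=1$. The second tends to zero by martingale convergence. The same argument applies to $p_B$, and $E_Ng/N\to0$ in $L^1(\nu)$.

By overlap, the ratio converges to $p_B/p$ in $(\gamma_i\otimes G)$-measure. It lies in $[0,1]$, so Equation~\eqref{eq:g} gives $\Psi_N\to\psi_i(G,B)$. \qed

\end{document}
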